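# On LASSO with Structurally Orthogonal Matrices: A Finite-Size Law for Growing Arrays and an Exact Criterion for the Gaussian Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study LASSO when the measurement matrix is an array of independent blocks, each cut from an $N\times N$ Haar matrix. Wen, Zhang, Wong, Chen and Yuen used the replica method to predict the limiting mean squared error (MSE) for a fixed array, and concluded that such matrices are never worse than i.i.d. Gaussian ones. We prove their formula in a stronger form. For the real and the complex LASSO, and for arbitrary signals of bounded power, every minimizer lies within Euclidean distance $L^C\log^3N$ of the soft-thresholded output of a Gaussian channel. Here $L$ is the number of block rows and columns, and it may grow as a power of $N$. We then show that the comparison with Gaussian matrices is false in general. An array reaches the Donoho–Tanner threshold if and only if it satisfies an explicit balance condition. With equal gains, this means that all block columns have the same width. The layout recommended by Wen et al. is not balanced, and its MSE can exceed the Gaussian one by an unbounded factor.

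## I. Introduction

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. In compressive sensing, a signal $x^0\in\mathbb F^{\overline N}$ is observed through

$$y=Ax^0+\sigma_0w\in\mathbb F^{\overline M},\tag{1}$$

where $w$ is standard Gaussian noise. LASSO [2] estimates it by

$$\hat x\in\operatorname*{argmin}_x\Big\{\frac1\lambda\|y-Ax\|^2+\sum_i|x_i|\Big\}.\tag{2}$$

Large systems favor matrices assembled from orthogonal transforms. In the terminology of Wen et al. [1], a Type-A matrix keeps some rows of one unitary matrix, a Type-B matrix keeps some rows and some columns, and a Type-C matrix is an array of independent Type-B blocks. Extending [3], [4], Proposition 1 of [1] gives a formula for the MSE of (2) under Type-C matrices. Its derivation uses the replica method and is not rigorous.

Much has since been proved for other ensembles. For real Gaussian matrices, the limiting MSE was established in [5]. Error rates $N^{-1/4}$ and, under optimal tuning, $N^{-1/3}$ followed in [6] and [7], up to logarithms. The complex Gaussian case is studied in [8]. Rotationally invariant matrices, which include the real Types A and B, are treated in [9]–[12]. The universality theorem of [13] transfers such formulas to strongly convex problems in which the powers of $A^HA$ have nearly constant diagonal. Finitely many iterations of message passing have been analyzed for certain block models [14], [15]. For noiseless recovery, replica calculations predict thresholds different from the Gaussian one under nonuniform sparsity [3] or correlated columns [16], while [17] gives a sufficient condition for the Gaussian threshold.

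These results do not cover Type-C matrices. With two or more block columns, such a matrix is in general not rotationally invariant, and unequal blocks fall outside the class of [13]. Moreover, (2) is not strongly convex. Finally, when a long signal is processed with short transforms, the number of blocks is large, which even the prediction of [1] does not address.

Our contributions are the following.

- We prove the formula of [1] for every Type-C array, every $\lambda>0$ and every $\sigma_0>0$. We also show that its equations always have a solution and determine a unique scalar channel for each block.
- We strengthen the formula to a finite-size description of the whole vector $\hat x$. It allows deterministic signals and up to $N^c$ block rows and columns. For $L=N^{o(1)}$ it gives the squared error per coordinate to accuracy $N^{-1/2+o(1)}$, and this exponent is optimal.
- We determine exactly which arrays reach the Gaussian recovery threshold. This disproves the claim of [1] that structurally orthogonal matrices are always at least as good as Gaussian ones. For arrays of equal blocks we prove a version of that claim.

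The proof builds on several known ideas. Comparing LASSO with an iteration and then using a restricted singular value bound is the method of [5]. Running the iteration at its fixed point is due to Bolthausen [18]. Orthogonalized messages come from [19], [20], and generating the matrix from the Gaussian answers to its queries comes from [21], [22]. The new ingredients are a maximum principle that bounds the solution uniformly in the size of the array, a surrogate iteration whose increments all decay at one rate, and a multiscale singular value bound that allows for the dependence of the complex phases on $A$.

Section II gives the model and Section III the main result. Section IV compares ensembles, and Section V concludes. The longer proofs are in the appendices.

*Notations.* We put $d=\dim_{\mathbb R}\mathbb F$. A standard Gaussian $\mathsf z\in\mathbb F$ has $\mathbb E|\mathsf z|^2=1$ and is circular if $d=2$. The symbol $\|\cdot\|$ is the Euclidean or operator norm. Soft thresholding is $\eta(y;\theta)=(|y|-\theta)_+\,y/|y|$, and $D\eta$ is its real Jacobian. Positive constants $c,C$ depend only on the number $K$ of Section II, and $a\asymp b$ means $cb\le a\le Cb$.

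## II. Problem Formulation

The matrix $A$ has $L_r\times L_c$ blocks, and $L=L_r+L_c$. Block $e=(q,p)$ is $\sqrt{R_e}$ times the upper left $M_q\times N_p$ corner of an $N\times N$ matrix $W_e$. The $W_e$ are independent. In a Type-C matrix each $W_e$ is Haar orthogonal or unitary, and we then put $\iota_e=1$. For the sake of comparison we also allow $W_e$ to have i.i.d. Gaussian entries of variance $1/N$, and we then put $\iota_e=0$.

Let $\mu_p=N_p/N$, $\nu_q=M_q/N$, $\mu=\sum\mu_p$, $\nu=\sum\nu_q$ and $\alpha=\nu/\mu$. The index $e$ runs only over blocks with $R_e>0$. For a quantity indexed by $e$, the sums $\sum_q$ and $\sum_p$ run along one block column and one block row, respectively.

The objects $A$, $x^0$ and $w$ are independent. The entries of $x^0$ are independent and may be deterministic. Let $\mathsf x_p$ have the law of a uniformly chosen entry of the block $x^0_p$. We assume that, for some $K\ge2$ and all $p,q$,

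$$\mu_p,\nu_q\in[\tfrac1K,1],\quad \lambda,\sigma_0\in[\tfrac1K,K],\quad \mathbb E|\mathsf x_p|^2\le K,\quad \sum_pR_e\le K,\quad \tfrac1K\le\sum_qR_e\le K.\tag{3}$$

Every fixed array without a zero block column satisfies (3) for some $K$. The signal model of [1] is the Bernoulli–Gaussian prior

$$(1-\rho)\delta_0+\rho\,\mathcal N(0,1).\tag{4}$$

## III. Analytical Results

Block $p$ will be described by a scalar channel with noise level $\tau_p$ and threshold $\theta_p=\lambda/(2m_p)$. Put

$$\hat{\mathsf x}_p=\eta(\mathsf x_p+\tau_p\mathsf z;\theta_p),\quad E_p=\mu_p\mathbb E|\hat{\mathsf x}_p-\mathsf x_p|^2,\quad s_p=\frac{\mu_p}{\tau_p}\mathbb E[\mathsf z^*\hat{\mathsf x}_p],\quad \chi_p=\frac{s_p}{m_p}.\tag{5}$$

By symmetry $s_p$ is real. Gaussian integration by parts gives $s_p=(\mu_p/d)\,\mathbb E\operatorname{tr}D\eta$, so

$$s_p\le\mu_p\,\mathbb P(\hat{\mathsf x}_p\ne0)\le d\,s_p.\tag{6}$$

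The channels are coupled by the following equations in the positive unknowns $m_p,\tau_p,\psi_q,U_q,\Delta_e,X_e,Y_e$:

$$\Delta_e(1-\iota_e\Delta_e)=R_e\psi_q\chi_p,\qquad \sum_q\Delta_e=s_p,\qquad \sum_p\Delta_e=\nu_q-\psi_q,\tag{7a}$$

$$(1-\iota_e\Delta_e)X_e+\iota_e\Delta_eY_e=E_p/\chi_p,\qquad \sum_q\Delta_eY_e=s_pm_p\tau_p^2,\tag{7b}$$

$$(1-\iota_e\Delta_e)Y_e+\iota_e\Delta_eX_e=U_q,\qquad \nu_qU_q=\psi_q\sigma_0^2+\sum_p\Delta_eX_e.\tag{7c}$$

**Proposition 1.** *Assume (3).*

*(i) The system (7) has a solution, and all solutions have the same $(m_p,\tau_p)_p$.*

*(ii) There are $c,C>0$, depending only on $K$, such that the following holds whenever $L\le N^c$. The triple $(A,x^0,w)$ can be coupled with a standard Gaussian vector $z$, independent of $x^0$, so that with probability at least $1-N^{-K}$ every minimizer of (2) satisfies*

$$\Big(\sum_p\big\|\hat x_p-\eta(x^0_p+\tau_pz_p;\theta_p)\big\|^2\Big)^{1/2}\le L^C\log^3N,\tag{8}$$

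$$\max_p\Big|\frac1N\|\hat x_p-x^0_p\|^2-E_p\Big|\le\frac{L^C\log^3N}{\sqrt N}.\tag{9}$$

*Proof.* See Appendix A. ∎

The norm in (8) is not normalized, and each block of $\hat x$ has norm of order $\sqrt N$. The power of $N$ in (9) cannot be improved. Indeed, for a single unitary block the squared error is a sum of $N$ independent terms.

For the prior (4), the expected error per coordinate of a fixed array converges to

$$\mathsf{mse}=\mu^{-1}\sum_pE_p.$$

To see this, take $K$ large and use $\|\hat x\|\le\|x^0\|_1+\sigma_0^2\|w\|^2/\lambda$ on the exceptional event.

This is the value predicted in [1]. The quantities called $\hat m_p$, $\chi_p$, $\Gamma^\star_{q,p}$ and $\hat\chi_{q,p}$ there are our

$$m_p/\lambda,\qquad\lambda\chi_p,\qquad(1-\Delta_e)/(\lambda\chi_p),\qquad\Delta_eY_e/(\lambda^2\chi_p).$$

Only the last identification needs comment. Put $J_e=\Delta_e(Y_e-E_p/\chi_p)$. Then (7) gives

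$$(1-2\Delta_e)J_e=\Delta_e(1-\Delta_e)(U_q-E_p/\chi_p),\qquad\sum_pJ_e=\psi_q(\sigma_0^2-U_q).$$

The first and third equations of (7a) define $\Delta$ locally as a function of $\chi$, and the display says that $-J$ is its derivative in the direction $(E_p-\sigma_0^2\chi_p)_p$. This yields the equation for $\hat\chi_{q,p}$ in [1] wherever that equation is defined, with its $\mathsf{mse}_p$ read as $E_p$, as in Appendix A of [1]. The form (7) has no singularity at $\Delta_e=1/2$.

## IV. Discussions

In this section the array is fixed, its blocks are Haar, $\alpha<1$, and the prior is (4). The Gaussian reference matrix has entries of variance $1/\overline N$. An array with equal gains $R_e=1/\mu$ has the same power.

### A. Arrays of Equal Blocks

Call an array *regular* if all $\mu_p$ are equal, all $\nu_q$ are equal and all gains are $1/\mu$. Put $\tilde\mu=\mu/(L_rL_c)\le1$. Let $E$ and $s$ be the quantities in (5) without the factor $\mu_p$.

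**Corollary 1.** *For a regular array, $\mathsf{mse}=E$, where $(\tau,\theta)$ is the unique positive solution of*

$$\lambda=\frac{2\theta(\alpha-s)}{1-\tilde\mu s},\qquad \sigma_0^2=\frac{(1-\alpha\tilde\mu)(\alpha\tau^2-E)+\tilde\mu(\alpha-s)^2\tau^2}{(1-\tilde\mu s)^2}.\tag{10}$$

*The Gaussian matrix obeys (10) with $\tilde\mu=0$. Any MSE that it attains is attained by the regular array at a strictly larger noise level, for a suitable $\lambda$.*

*Proof.* For a solution of (7) that does not depend on the block, $\Delta_e=\tilde\mu s$, $m_p=(\alpha-s)/(1-\tilde\mu s)$ and $Y_e=m_p\tau^2$. Eliminating $X_e$ and $U_q$ shows that (7) is then equivalent to (10). A single block with $\mu=\tilde\mu$ leads to the same two equations, so Proposition 1(i) gives existence and uniqueness. A single Gaussian block gives (10) with $\tilde\mu=0$.

Now fix the Gaussian solution $(\tau,\theta)$ at noise variance $\sigma^2=\alpha\tau^2-E$. Since $\tau^2\ge\sigma^2/\alpha$, the numerator in the second equation of (10) is at least

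$$\sigma^2(1-2\tilde\mu s+\tilde\mu s^2/\alpha)>\sigma^2(1-\tilde\mu s)^2.\qquad∎$$

Thus a regular array behaves like a Type-B matrix with column selection rate $\tilde\mu$. The case $L_r=1$ is Observation 1 of [1].

### B. Arrays of Unequal Blocks

Define

$$\mathcal M_\rho(\kappa)=\rho(1+\kappa^2)+(1-\rho)\,\mathbb E(|\mathsf z|-\kappa)_+^2,\qquad \alpha_{\rm DT}(\rho)=\min_{\kappa\ge0}\mathcal M_\rho(\kappa).$$

The function $\alpha_{\rm DT}$ increases continuously and strictly from $0$ to $1$. The Donoho–Tanner threshold $\rho_*$ is the solution of $\alpha_{\rm DT}(\rho_*)=\alpha$ [8], [23].

For $\rho<\rho_*$, the tuned Gaussian MSE is $O(\sigma_0^2)$ as $\sigma_0\to0$ [24]. This also follows from (10): if $\kappa$ minimizes $\mathcal M_\rho$ and $\theta=\kappa\tau\to0$, then both $s$ and $E/\tau^2$ tend to $\alpha_{\rm DT}(\rho)<\alpha$.

**Definition 1.** An array is *balanced* if there are $\pi_e\ge0$ and $B_q\ge0$ with

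$$\pi_e(1-\pi_e)=R_eB_q\mu_p,\qquad\sum_q\pi_e=\alpha\mu_p,\qquad\sum_p\pi_e=\nu_q.\tag{11}$$

**Theorem 1.** *(i) If the array is balanced and $0<\rho<\rho_*$, then $\mathsf{mse}\to0$ as $\sigma_0=\lambda\to0$.*

*(ii) If the array is not balanced, there is $\epsilon>0$ such that $\mathsf{mse}\ge\epsilon$ for all $\rho\ge\rho_*-\epsilon$, all $\sigma_0>0$ and all $\lambda>0$.*

*Proof.* See Appendix B. ∎

**Corollary 2.** *An array with equal gains is balanced if and only if all $\mu_p$ are equal. An array with $L_r=1$ is balanced if and only if $R_{1,p}$ is proportional to $1-\alpha\mu_p$. For every unbalanced array there is an interval of sparsities $\rho$ on which the ratio of its tuned MSE to the tuned Gaussian MSE tends to infinity as $\sigma_0\to0$.*

*Proof.* For equal gains and equal widths, take $\pi_e=\nu_q/L_c$. Conversely, suppose that (11) holds with equal gains $R$ and that $\mu_p>\mu_{p'}$. Every $B_q$ is positive, because $\nu_q>0$ and $\pi_e<1$. Hence

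$$(\pi_{q,p}-\pi_{q,p'})(1-\pi_{q,p}-\pi_{q,p'})>0.$$

The second factor is nonnegative, so $\pi_{q,p}>\pi_{q,p'}$. Therefore $\pi_{q,p}/\mu_p=RB_q/(1-\pi_{q,p})>\pi_{q,p'}/\mu_{p'}$. Summing over $q$ gives $\alpha>\alpha$, a contradiction.

If $L_r=1$, then (11) forces $\pi_{1,p}=\alpha\mu_p$, which gives the second claim. The third follows from Theorem 1(ii) and the Gaussian bound above. ∎

Case 3 of [1], the layout recommended there, joins a full unitary block and a half-width block with equal gains. By Corollary 2 it fails at sparsities where the Gaussian matrix succeeds. Here $\alpha=2/3$, and the Gaussian threshold is restored exactly when $R_{1,2}=2R_{1,1}$. The experiments on this layout in [1] use the single sparsity $\rho=0.15$, so they do not conflict with this conclusion.

## V. Conclusion

We have proved the replica formula for LASSO with Type-C matrices, with a finite-size error bound that allows the array to grow polynomially. It has two consequences for design.

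- Arrays of equal blocks tolerate strictly more noise than Gaussian matrices.
- Other arrays reach the Gaussian threshold exactly when their gains satisfy (11).

Like the analysis in [1], our proofs concern Haar blocks. They do not cover the scrambled Fourier blocks used in its experiments. The exponents $c$ and $C$ in Proposition 1 are not explicit.

## Appendix A: Proof of Proposition 1

We construct a vector with the predicted law, and then generate $A$ so that this vector nearly satisfies the optimality conditions of (2). A singular value bound shows that it is close to every minimizer.

We drop indices when they are clear. "With high probability" means with failure probability at most $N^{-K-1}$. Since $2\le L\le N^c$, we may assume that $N$ is large.

### A.1 Bounds and Existence

**Lemma 1.** *The system (7) has a solution. Every solution satisfies $\Delta_e\asymp R_e$ and*

$$m_p,\ \tau_p,\ s_p,\ \chi_p,\ \psi_q,\ X_e,\ Y_e,\ 1-\Delta_e\ \asymp\ 1.$$

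*Proof. Step 1: first bounds.* Put $m_e=\Delta_e/\chi_p=R_e\psi_q/(1-\iota_e\Delta_e)$. Then

$$m_p=\sum_qm_e,\qquad m_p^2\tau_p^2=\sum_qm_eY_e.$$

Since $\psi_q\le1-\Delta_e$, we have $R_e\psi_q\le m_e\le R_e$. Hence $m_p\le K$ and $\theta_p\ge c$. By (7c),

$$\nu_q(1-\iota_e\Delta_e)Y_e=\psi_q\sigma_0^2+\sum_{e'\text{ in row }q}(1-\nu_q\iota_e1_{e'=e})\Delta_{e'}X_{e'}.\tag{12}$$

All coefficients are nonnegative, so $Y_e\ge\sigma_0^2m_e/R_e$. Cauchy–Schwarz then gives $\tau_p^2\ge\sigma_0^2/K$. Since $|\mathsf x_p|\le\sqrt{2K}$ with probability at least $1/2$, (6) shows that

$$\tau_p\le C\theta_p\quad\Longrightarrow\quad1-s_p\ge\mathbb P(\hat{\mathsf x}_p=0)\ge c.\tag{13}$$

*Step 2: the excess $G_p=E_p-s_p\tau_p^2$.* Let $\theta\varsigma=\mathsf x+\tau\mathsf z-\hat{\mathsf x}$. This is the projection of $\mathsf x+\tau\mathsf z$ onto the ball of radius $\theta$. Then

$$G_p=\mu_p\theta\big(\operatorname{Re}\mathbb E[\mathsf x^*\varsigma]-\mathbb E|\hat{\mathsf x}|\big)\le\mu_p\theta\big(\mathbb E|\mathsf x|-\mathbb E|\hat{\mathsf x}|\big).\tag{14}$$

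The projection is odd and $1$-Lipschitz, so $|\mathbb E[\theta\varsigma\mid\mathsf x]|\le|\mathsf x|$. Hence $G_p\le K$. If $G_p>0$, then (14) gives $\tau\,\mathbb E|\mathsf z|\le2\sqrt K+\theta\le C\theta$, and (13) gives $1-\Delta_e\ge c$ throughout column $p$.

*Step 3: a maximum principle.* Let $Y^*=\max_eY_e$. By (7b),

$$(1-\iota_e\Delta_e)X_e=\frac{G_p}{\chi_p}+\sum_{e'\text{ in column }p}\Big(\frac1{s_p}-\iota_e1_{e'=e}\Big)\Delta_{e'}Y_{e'}.\tag{15}$$

The coefficients of the $Y_{e'}$ are nonnegative and sum to $1-\iota_e\Delta_e$. By (7a) and Step 2,

$$\Delta_eX_e\le\Delta_eY^*+\frac{R_e\psi_q(G_p)_+}{(1-\iota_e\Delta_e)^2}\le\Delta_eY^*+CR_e\psi_q.$$

Insert this in (12) at a block where $Y_e=Y^*$. Since $\sum_p\Delta_e=\nu_q-\psi_q$, the result is $\psi_qY^*\le\psi_q(\sigma_0^2+C)$. Hence $Y^*\le C$.

*Step 4: the remaining bounds.* We now have $m_p\tau_p^2\le C$, so $\tau_p^2\le C\theta_p\le C\theta_p^2$. By (13), $1-\Delta_e\ge c$ everywhere. Also $s_p\le(K+\tau_p^2)/\theta_p^2\le C/\theta_p$, so $\chi_p\le C$. It follows that

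$$\nu_q/\psi_q=1+\sum_pR_e\chi_p/(1-\iota_e\Delta_e)\le C.$$

Thus $m_e\asymp R_e$ and $\psi_q,m_p,\tau_p,Y_e\asymp1$. No lower bound on $\mu_p$ has been used so far.

Using $\mu_p\ge1/K$ and (6), we get $s_p,\chi_p\asymp1$ and $\Delta_e\asymp R_e$. Since $\chi_p\Delta_eY_e\le s_p^2\tau_p^2$,

$$\chi_p(1-\iota_e\Delta_e)X_e\ge E_p-s_p^2\tau_p^2/\mu_p=\mu_p\min_k\mathbb E|\hat{\mathsf x}-\mathsf x-k\mathsf z|^2.\tag{16}$$

The minimum is at least $c$, by compactness on $|\mathsf x|\le\sqrt{2K}$, because $\eta$ is not affine. As $E_p\le C$, we get $X_e\asymp1$.

*Step 5: existence.* Replace $\mu_p$ by $t\mu_p$, with $t\in[0,1]$. Given positive numbers $(m_e,Y_e)$, define $m_p,\tau_p$ by the two sums in Step 1 and compute (5). Put $\Delta_e=\chi_pm_e$ and take $X_e$ from (7b). It is positive by (16). Next put

$$v_e=\frac{R_e\chi_p}{1-\iota_e\Delta_e},\qquad\psi_q=\frac{\nu_q}{1+\sum_pv_e},\qquad\Delta'_e=\psi_qv_e.$$

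Let the new $m_e$ be $R_e\psi_q/(1-\iota_e\Delta'_e)$, and let the new $Y_e$ be given by (12) with $\Delta'$ in place of $\Delta$.

This map is jointly continuous up to $t=0$, because $E_p/\chi_p$ does not depend on $t$. At $t=0$ it is the constant $(R_e\nu_q,\sigma_0^2)$. At a fixed point with $t>0$ we have $\Delta(1-\iota\Delta')=\Delta'(1-\iota\Delta)$, so $\Delta=\Delta'$ and (7) holds. By Step 4, all fixed points lie in one compact subset of the open orthant. Homotopy invariance of the Brouwer degree gives a fixed point at $t=1$. ∎

### A.2 A Gaussian Surrogate

Fix any solution of (7). Pad all block vectors with zeros to length $N$, and let $P_p,P_q$ be the projections onto the first $N_p$ and $M_q$ coordinates. For random vectors write $\langle a,b\rangle=\mathbb E[a^Hb]/N$ and $\|a\|_*^2=\langle a,a\rangle$. Put

$$k_e=\frac{\sqrt{R_e}}{1-\iota_e\Delta_e},\quad\beta_e=\chi_pk_e,\quad\beta'_e=\psi_qk_e,\quad\gamma_e=\psi_q(1-\iota_e\Delta_e)Y_e,\quad\zeta_e=\chi_p(1-\iota_e\Delta_e)X_e.$$

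Let $g_e,h_e,w_q\in\mathbb F^N$ be independent of each other and of $x^0$, with i.i.d. Gaussian entries of variances $\gamma_e,\zeta_e,1$. Define

$$\begin{aligned}
&\xi_p=m_p^{-1}\sum_qk_eP_pg_e,\qquad f_p=\eta(x_p^0+\xi_p;\theta_p)-x_p^0,\qquad a_e=f_p-\iota_e\beta_eg_e,\\
&r_q=\frac{\psi_q}{\nu_q}P_q\Big(\sigma_0w_q-\sum_pk_eh_e\Big),\qquad c_e=r_q+\iota_e\beta'_eh_e.
\end{aligned}\tag{17}$$

The vector $\varsigma_p=(\xi_p-f_p)/\theta_p$ is a subgradient of the $\ell_1$-norm at $x_p^0+f_p$. By (7), the entries of $\xi_p$ have variance $\tau_p^2$, and $\beta^2\gamma=\chi\Delta Y$ and $\beta'^2\zeta=\psi\Delta X$. Gaussian regression and (7) then give

$$\langle g,f\rangle=\beta\gamma,\quad\langle h,r\rangle=-\beta'\zeta,\quad\|f\|_*^2=E,\quad\|r\|_*^2=\psi U,\quad\|a\|_*^2=\zeta,\quad\|c\|_*^2=\gamma.\tag{18}$$

Since $\sqrt R(1+\iota\beta\beta')=k$, $\sqrt R\beta=\Delta/\psi$ and $\sqrt R\beta'=m_e$, we also have the exact identities

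$$\sum_p\sqrt{R_e}P_q(h_e+\beta_ec_e)=\sigma_0P_qw_q-r_q,\qquad\sum_q\sqrt{R_e}P_p(g_e-\beta'_ea_e)=\frac\lambda2\varsigma_p.\tag{19}$$

We next replace each vector by a sequence. Let $c_1$ be the lower bound on $\psi_q$ from Lemma 1. Put $\varrho=1-c_1/2$, and take the least $n$ with $\varrho^{n-1}\le1/N$. Thus $n\asymp\log N$.

Say that $(\phi^0,\dots,\phi^n)$ has *variance $v$ and deficits* $v\ge\delta_0\ge\dots\ge\delta_{n-1}\ge0$ if $\|\phi^t\|_*^2=v$ and $\langle\phi^t,\phi^{t'}\rangle=v-\delta_t$ for $t<t'$. A Gaussian sequence of this kind with i.i.d. coordinates can be written as

$$\phi^t=\mathcal B(v-\delta_t)+\sqrt{\delta_t}\,z^t\quad(t<n),\qquad\phi^n=\mathcal B(v),\tag{20}$$

where $\mathcal B$ is a Brownian motion and the $z^t$ are independent standard Gaussians.

A fixed function of $x^0$ and of independent sequences (20) again has a variance and deficits. Indeed, given $x^0$ and the paths up to the times $v-\delta_t$, its values at $t$ and at $t'>t$ are i.i.d. Its deficit is therefore a mean conditional variance, which is nondecreasing in the deficits of the inputs.

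Take independent Gaussian sequences $w_q^t,h_e^t,g_e^t$ with variances $1,\zeta_e,\gamma_e$, and apply (17) at each $t$. Their deficits are defined recursively by

$$\delta^w_t=\varrho^t/2,\qquad\delta^h_0=\zeta,\qquad\delta^g_t=\delta^c_t,\qquad\delta^h_{t+1}=\delta^a_t.$$

By induction they are nonincreasing in $t$. The sequences $g$ and $c$ have the same Gram matrix, and so do $(h^1,\dots,h^n)$ and $(a^0,\dots,a^{n-1})$. The vector $h^0$ is independent of the later $h^t$. Regression gives

$$\langle g^{t'},f^t\rangle=\beta\langle g^{t'},g^t\rangle,\qquad\langle h^{t'},r^t\rangle=-\beta'\langle h^{t'},h^t\rangle.\tag{21}$$

In particular, $a\perp g$ and $c\perp h$ when $\iota=1$. The *column variables* $(x^0,g)$ are independent of the *row variables* $(w,h)$.

Our candidate for the minimizer is $\tilde x=x^0+f^n$, with subgradient $\varsigma=\varsigma^n$. By Lemma 1 and (6), there are constants $\omega,\epsilon_0\in(0,1)$ such that

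$$(1+3\omega)\sum_p\Delta_e\le\nu_q,\qquad\mu_p\mathbb P\big(|\mathsf x_p+\tau_p\mathsf z|>(1-\epsilon_0)\theta_p\big)\le d(1+\omega)s_p.\tag{22}$$

Define a coordinatewise real-linear projection $\Pi$ as follows. If $|\varsigma_i|\le1-\epsilon_0$, then $\Pi_i$ is the identity. Otherwise $\Pi_i$ projects onto the real orthogonal complement of $\varsigma_i$ in $\mathbb F$. On padded coordinates $\Pi_i=0$.

For $u\in\mathbb F^{n+1}$ write

$$\phi(u)=\sum_tu_t\phi^t,\qquad\bar u=\sum_tu_t,\qquad Q_0(u)=\sum_{t<n}\varrho^t|u_t|^2,\qquad Q(u)=|\bar u|^2+Q_0(u).$$

**Lemma 2.** *Each sequence $\phi\in\{w,h,g,c,a\}$ has deficits $\delta_t\asymp\varrho^t$ and satisfies $\|\phi(u)\|_*^2\asymp Q(u)$. If $\mathbb F=\mathbb C$, then also*

$$\|\Pi(g(u')+a(u))\|_*^2+|\bar u+\beta'\bar u'|^2\ge c\,(Q(u)+Q(u')).\tag{23}$$

*Proof. Step 1: decay.* Put $X_{e,t}=X_e\delta^h_t/\zeta_e$ and $Y_{e,t}=Y_e\delta^g_t/\gamma_e$. By linearity they satisfy (12) with $\sigma_0^2\varrho^t/2$ in place of $\sigma_0^2$. Hence

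$$c\varrho^t\le Y_{e,t}\le C\varrho^t+(1-c_1)\max_{e'}X_{e',t},\qquad Y_{e,t}\le Y_e-c.$$

One coordinate of $\xi_p$ has deficit $\delta^\xi_t=\sum_q\Delta_eY_{e,t}/(s_pm_p)\le\tau_p^2-c$. Since $\eta$ is firmly nonexpansive,

$$2\delta^f_t=\|f^t-f^n\|_*^2\le\operatorname{Re}\langle\xi^t-\xi^n,f^t-f^n\rangle=2s_p\delta_t^\xi.$$

Also $\delta^a_t=\delta^f_t-\iota\beta^2\delta^g_t$ by (21). Thus $X_{e,t+1}$ and $Y_{e,t}$ satisfy (15) with a nonpositive number in place of $G_p$, and so $X_{e,t+1}\le\max_{e'}Y_{e',t}$. Since $\varrho>1-c_1$, all deficits are at most $C\varrho^t$.

*Step 2: nondegenerate increments.* We claim that

$$\|\Pi(g(u')+a(u))\|_*^2\ge c\,(Q_0(u)+Q_0(u')),\tag{24}$$

where for $\mathbb F=\mathbb R$ we replace $\Pi$ by the identity in this step.

Use (20), and condition on $x^0$ and the Brownian paths. Then $\Pi$ is fixed and the times $t<n$ are independent. The variance of a function of Gaussians is at least that of its linear part. So coordinate $i$ of $\Pi(vg_e^t+v'f^t)$ has conditional variance at least

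$$c\varrho^t\sum_{e'\text{ in column }p}\big\|\Pi_i\big(v1_{e'=e}+v'k_{e'}J/m_p\big)\big\|_F^2.$$

Here $J=j_\delta(x_i^0+\xi')$, where $\delta=\delta^\xi_t$, $j_\delta(y)=\mathbb E D\eta(y+\sqrt\delta\,\mathsf z)$, and $\xi'$ is Gaussian with variance $\tau^2-\delta\ge c$. The variable $\xi_i^n-\xi'$ is an independent Gaussian of variance $\delta$.

Fix $|x_i^0|\le\sqrt{2K}$ and $|v|^2+|v'|^2=1$. The expectation of the last sum is a continuous function of

$$x_i^0,\ \tau,\ m_p,\ \theta,\ \delta,\ k_e,\ \textstyle\sum_{e'\ne e}k_{e'}^2,\ v,\ v'.$$

These parameters lie in a compact set on which $\sum_{e'} k_{e'}^2\ge c$. We check that the function never vanishes there.

- If $\delta>0$, then $\Pi_i$ is the identity with positive probability given any $\xi'$, and $j_\delta$ is not constant. Vanishing would force $v'=0$ and then $v=0$.
- If $\delta=0$, the event $|\varsigma_i|\le1-\epsilon_0$, on which $J=0$, forces $v=0$. The event $\tilde x_i\neq0$, on which $J$ is invertible and $\Pi_i\ne0$, then forces $v'=0$.

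The function is therefore at least $c$. Summing over $i$ and $t$ with $v=u'_t-\iota\beta u_t$ and $v'=u_t$ proves (24). In particular $2\delta^a_t=\|a^t-a^n\|_*^2\ge c\varrho^t$, so all five sequences have deficits $\asymp\varrho^t$.

*Step 3: the quadratic forms.* The Gram matrix of (20) gives $\|\phi(u)\|_*^2\ge cQ_0(u)$. Moreover,

$$0\le\langle\phi^t-\phi^n,\phi^{t'}-\phi^n\rangle\le2\delta_{\max(t,t')}\le C\varrho^{(t+t')/2}\varrho^{|t-t'|/2}.$$

By Schur's test, $\|\phi(u)-\bar u\phi^n\|_*^2\le CQ_0(u)$. Together these give $\|\phi(u)\|_*^2\asymp Q(u)$.

For (23), note that $g(u')+a(u)$ equals

$$\bar u'(g^n-\beta'a^n)+(\bar u+\beta'\bar u')a^n$$

up to a term whose norm is controlled by (24). It remains to show $\|\Pi(g^n-\beta'a^n)\|_*\ge c$. For a uniformly chosen $i$, the event $|\varsigma_i|\le1-\epsilon_0$ has probability at least $c$. On it the coordinate equals $(1+\iota\beta\beta')g_i^n+\beta'x_i^0$. This variable has a bounded density, which gives the bound. ∎

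We also need these estimates without expectations. In the basis $\phi^n$, $\varrho^{-t/2}(\phi^t-\phi^n)$, the form $Q$ is the squared Euclidean norm. The basis vectors have independent coordinates with bounded sub-Gaussian norms, because $\eta$ is Lipschitz and $|f_i|\le|\xi_i|+\theta$. Apply Bernstein's inequality [25] and a union bound. With high probability:

- all their entries are $O(\sqrt{\log N})$;
- all their normalized inner products within a block are within $C\sqrt{\log N/N}$ of their means.

The same holds after applying $\Pi$ to the column vectors and to their multiples by $\sqrt{-1}$. The resulting Gram matrices therefore deviate from their means by at most $C\epsilon_N$ in Frobenius norm, where

$$\epsilon_N=N^{-1/2}\log^{3/2}N.$$

Call a set $I$ of signal coordinates *small* if it has at most $N/\log^{5/2}N$ elements in each block. Such a set contributes $O(|I|n\log N)Q(u)=o(N)Q(u)$ to $\|\phi(u)\|^2$, with $|I|$ counted in that block. Hence, with high probability, (23) remains true for all $u,u'$ and all small $I$ when its first term is replaced by

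$$\frac1N\sum_{i\notin I}\big|\Pi_i(g(u')+a(u))_i\big|^2.\tag{25}$$

### A.3 Construction of the Matrix

For each $e$, apply Gram–Schmidt with respect to $\langle\cdot,\cdot\rangle$ to each of the lists

$$(c^0,\dots,c^n),\qquad(g^0,\dots,g^n),\qquad(a^0,\dots,a^{n-1}),\qquad(h^1,\dots,h^n).$$

Call the resulting matrices $\hat C,\hat G,\hat A,\hat H$. The first two use the same deterministic triangular coefficients, and so do the last two. The columns $\hat g^t,\hat h^t$ are independent standard Gaussian vectors. Put

$$\mathcal V_e=\operatorname{span}(\hat A,\iota_e\hat G),\qquad\mathcal U_e=\operatorname{span}(\hat C,\iota_e\hat H).$$

**Lemma 3.** *The matrices $W_e$ can be realized, with their correct joint law and independently of $(x^0,w^n)$, so that*

$$\big\|W_e-N^{-1}(\hat C\hat G^H+\hat H\hat A^H)-W_e^\perp\big\|\le C\epsilon_N\tag{26}$$

*on a high-probability event $\mathcal G$ determined by the row and column variables. Given those variables, on $\mathcal G$, the $W_e^\perp$ are independent. Each vanishes on $\mathcal V_e$ and maps $\mathcal V_e^\perp$ to $\mathcal U_e^\perp$. It does so as a uniform isometry if $\iota_e=1$, and as a Gaussian matrix of variance $1/N$ if $\iota_e=0$.*

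*Proof.* First reveal $x^0$, all $w^t$ and all $h^0$. Then reveal $\hat g^0,\hat h^1,\hat g^1,\dots,\hat g^n$ in this order, for all blocks in parallel. The vector $\hat c^t$ is known before $\hat g^t$, and $\hat a^t$ is known before $\hat h^{t+1}$. In the orthonormalizations below, replace a linearly dependent known vector by any predictable unit vector orthogonal to its predecessors. This does not occur on $\mathcal G$.

Suppose $\iota_e=1$. Apply Euclidean Gram–Schmidt to the two lists

$$(\hat g^0,\hat a^0,\hat g^1,\dots,\hat g^n),\qquad(\hat c^0,\hat h^1,\hat c^1,\dots,\hat c^n).$$

Let $W_e$ map the first orthonormal list to the second, and complete it by an independent uniform isometry $W_e^\perp$. At each step, one of the two new unit vectors is predictable, and the other is uniform on the sphere of the remaining complement. By backward induction, the unrevealed parts of the $W_e$ are independent uniform isometries, conditionally on everything revealed. At the initial step, this is the assertion about the law.

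By (21), both lists are orthonormal for $\langle\cdot,\cdot\rangle$. Their empirical Gram matrices, divided by $N$, are thus within $C\epsilon_N$ of the identity in Frobenius norm. Lemma 5 gives (26).

Suppose $\iota_e=0$. Orthonormalize the $\hat c^t$ and the $\hat a^t$ separately, obtaining $\tilde c^t$ and $\tilde a^t$. Let $\check g^t$ be the component of $\hat g^t$ orthogonal to $\tilde a^0,\dots,\tilde a^{t-1}$. Let $\check h^{t+1}$ be the component of $\hat h^{t+1}$ orthogonal to $\tilde c^0,\dots,\tilde c^t$. Put

$$W_e=N^{-1/2}\Big(\sum_{t\le n}\tilde c^t(\check g^t)^H+\sum_{t<n}\check h^{t+1}(\tilde a^t)^H\Big)+W_e^\perp.$$

Each step fills a predictable subspace of matrices, orthogonal to the earlier ones, with fresh Gaussians. The same induction gives the law. Each removed component is a Gaussian in at most $n+1$ dimensions, so its norm is $O(\sqrt{\log N})$ with high probability. Lemma 5 again gives (26). ∎

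Take $P_qw_q^n$ as the noise in (1). We have $f^{n-1}\in\mathcal V_e$ and $r^n\in\mathcal U_e$. By (21), (26) and the concentration of the Gram matrices,

$$W_ef^{n-1}=h^n+\beta c^{n-1}+O(\log^{3/2}N),\qquad W_e^Hr^n=g^n-\beta'a^{n-1}+O(\log^{3/2}N)$$

in Euclidean norm. Replacing $n-1$ by $n$ costs $O(1)$, because $N\varrho^{n-1}\le1$. Now sum over blocks, and use (19) and the bound $\|A\|\le C$ of Lemma 6. With high probability,

$$\Big\|A^H(y-A\tilde x)-\frac\lambda2\varsigma\Big\|\le CL\log^{3/2}N.\tag{27}$$

### A.4 A Restricted Singular Value Bound

Let $V_I=\{v:\Pi_iv_i=0\text{ for all }i\notin I\}$.

**Lemma 4.** *With high probability, $\|Av\|\ge L^{-C}\|v\|$ for all small $I$ and all $v\in V_I$.*

*Proof.* By (22) and concentration, with high probability the $p$-th block of every such $v$ lies in a union $\mathcal S_p$ of at most $2^N$ real subspaces, each of dimension at most $d(1+2\omega)s_pN$.

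If $\mathbb F=\mathbb R$, take for $\mathcal S_p$ the union of all coordinate subspaces obeying this dimension bound. This set is deterministic, and the probabilities below are unconditional.

If $\mathbb F=\mathbb C$, take for $\mathcal S_p$ the union of the $p$-th blocks of the spaces $V_I$. We then condition on the column variables, and assume that they satisfy all the high-probability estimates above.

*Step 1: one vector.* Fix $v\in\prod_p\mathcal S_p$ with $\|v\|\le2$. We claim that, for all $t>0$,

$$\mathbb P(\|Av\|\le t,\ \mathcal G)\le2^{L^2}\,\mathbb P(\|Z\|\le t+CL\epsilon_N),\tag{28}$$

where $Z$ has independent centered Gaussian entries, of variance at least $cN^{-1}\sum_pR_e\|v_p\|^2$ in block $q$.

Let $\mathbb F=\mathbb C$, and put $D_e=\operatorname{dist}(v_p,\mathcal V_e)$. Let $z_e$ be a fresh standard Gaussian vector, and let $z_e^\perp$ be its projection on $\mathcal U_e^\perp$. We may realize $W_e^\perp v_p$ as $D_ez_e^\perp/\|z_e^\perp\|$ if $\iota_e=1$, and as $D_ez_e^\perp/\sqrt N$ if $\iota_e=0$.

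Consider the event that $\|z_e-z_e^\perp\|\le C\sqrt n$ and, when $\iota_e=1$, also $\big|\|z_e^\perp\|-\sqrt N\big|\le C$. Given all the sequences, it has probability at least $1/2$ and is independent of $W_e^\perp v_p$. Imposing it for every $e$ costs a factor at most $2^{L^2}$. It allows us to replace $W_e^\perp v_p$ by $D_ez_e/\sqrt N$ with error $C\epsilon_N\|v_p\|$.

Define $u_e,u'_e$ by

$$a(u_e)=\hat A\hat A^Hv_p/\sqrt N,\qquad g(u_e')=\hat G\hat G^Hv_p/\sqrt N,$$

where the last entry of $u_e$ is zero. Let $u_e^+$ be $u_e$ shifted forward by one step. By (26), the bound (28) holds with

$$Z_q=N^{-1/2}P_q\sum_p\sqrt{R_e}\,\big(c_e(u'_e)+h_e(u_e^+)+D_ez_e\big).$$

This vector has i.i.d. Gaussian entries. Expand it by (17) in the independent sequences $w_q$ and $h_e$, and put $S=\sum_p\sqrt{R_e}\,\bar u_e'$. The coefficients of $w_q$ sum to $\psi_q\sigma_0S/\nu_q$. Those of $h_e$ sum to

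$$\sqrt{R_e}(\bar u_e+\iota_e\beta_e'\bar u_e')-\psi_qk_eS/\nu_q.$$

By Lemma 2 and $\sum_pk_e^2\le C$, the variance of an entry is at least

$$\frac cN\sum_pR_e\big(|\bar u_e+\iota_e\beta'_e\bar u'_e|^2+D_e^2\big).$$

On the other hand, $v_p$ is within $D_e+C\epsilon_N\|v_p\|$ of $(\iota_eg(u'_e)+a(u_e))/\sqrt N$, and $\Pi v_p$ vanishes outside a small set. Apply (23), in the form (25), to $(u_e,\iota_eu'_e)$. This gives

$$\|v_p\|^2\le C\big(Q(u_e)+\iota_eQ(u'_e)+D_e^2\big)\le C\big(|\bar u_e+\iota_e\beta'_e\bar u'_e|^2+D_e^2+\epsilon_N^2\|v_p\|^2\big).$$

Absorbing the last term proves the claim for $\mathbb C$. For $\mathbb F=\mathbb R$, apply the replacement by $z_e$ directly to $W_ev_p$, with $D_e=\|v_p\|$ and $z_e^\perp=z_e$.

*Step 2: choice of a scale.* Let $\ell_0=L^{-C_2}$. We choose $C_1$ large below, then $C_2$ large, and then the exponent in $L\le N^c$ small. The other constants in this proof do not depend on these choices.

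Group the unit vectors of $\prod_p\mathcal S_p$ by the values $\lfloor L\|v_p\|^2/\ell_0\rfloor$. There are at most $(2L/\ell_0)^L$ groups. Fix a group, let $b_p=\|v_p\|^2$ for one of its members, and put

$$\Phi(\ell)=\sum_p\log(1+b_p/\ell),\qquad\Psi(\ell)=-\ell\Phi'(\ell)=\sum_p\frac{b_p}{b_p+\ell}.$$

Some $\ell\in[\ell_0,1]$ satisfies $\Phi\ge C_1\Psi$. Otherwise $\ell^{1/C_1}\Phi(\ell)$ would be decreasing on this interval, and

$$\ell_0^{-1/C_1}\log2\le\Phi(\ell_0)<C_1L,$$

which fails for large $C_2$.

Fix such an $\ell$, and let $\mathcal P=\{p:b_p>\ell\}$ and $\Phi_+=\sum_{\mathcal P}s_p\log(b_p/\ell)$. Then

$$\Psi\ge\tfrac12,\qquad|\mathcal P|\le2\Psi,\qquad\sum_p\min(b_p,\ell)\le2\ell\Psi,\qquad\Phi_+\ge c(\Phi-2\Psi).$$

*Step 3: a net.* For $p\in\mathcal P$, take a $\sqrt\ell$-net inside the set of $p$-th blocks of members of the group. Set the other blocks to zero. By the volume bound, the product net has at most

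$$\exp\Big(CN\Psi+\frac{dN}2(1+2\omega)\Phi_+\Big)$$

points. Each net point $v'$ has $\|v'\|\le2$, and $\|v_p'\|^2\ge b_p/2$ for $p\in\mathcal P$. Each member of the group is within $2\sqrt{\ell\Psi}$ of the net.

Suppose that $\|A\|\le C$ and that some member has $\|Av\|^2\le\ell_0$. Since $L\epsilon_N\le\sqrt{\ell_0}$, some net point then satisfies $\|Av'\|+CL\epsilon_N\le C\sqrt{\ell\Psi}$. For the vector $Z$ attached to $v'$, we use $R_e\ge c\Delta_e$ to get

$$\mathbb P(\|Z\|^2\le C\ell\Psi)\le e^{CN\Psi}\,\mathbb Ee^{-dN\|Z\|^2/(2\ell)}\le e^{CN\Psi}\prod_q\Big(1+c\sum_{p\in\mathcal P}\Delta_e\frac{b_p}\ell\Big)^{-d\nu_qN/2}.$$

By (22), the weights $(1+3\omega)\Delta_e/\nu_q$ sum to at most one in each row. Concavity of the logarithm and $\sum_q\Delta_e=s_p$ give

$$\sum_q\nu_q\log\Big(1+c\sum_{p\in\mathcal P}\Delta_e\frac{b_p}\ell\Big)\ge(1+3\omega)\Phi_+-C\Psi.$$

By (28) and a union bound, the group fails with probability at most

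$$2^{L^2}\exp\big(CN\Psi-d\omega N\Phi_+/2\big)\le2^{L^2}e^{-N/2},$$

once $C_1$ is large. Summing over the groups proves the lemma. ∎

### A.5 Completion of the Proof

Let $F(x)=\frac12\|y-Ax\|^2+\frac\lambda2\|x\|_1$ and $\Lambda=\log^{3/2}N$. For $\|v\|\le\sqrt N$, put $x=\tilde x+v$ and $I=\{i:|x_i|>3\Lambda\}$. With high probability, each block has at most $2KN/\Lambda^2$ entries with $|x_i^0|>\Lambda$, and $\|f_p^n\|^2\le CN$. Then $I$ is small for every such $v$.

The quadratic form $|x_i|^2-(\operatorname{Re}\varsigma_i^*x_i)^2$ has $\tilde x_i$ in its kernel. Hence, for $i\notin I$,

$$|x_i|-\operatorname{Re}\varsigma_i^*x_i\ge\frac{|v_i|^2-(\operatorname{Re}\varsigma_i^*v_i)^2}{6\Lambda}\ge\frac{\epsilon_0|\Pi_iv_i|^2}{6\Lambda}.$$

For $i\in I$ the left side is nonnegative. Subtracting $\Pi_iv_i$ from $v_i$ for each $i\notin I$ gives a vector of $V_I$. Lemmas 4 and 6 therefore imply

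$$\|v\|^2\le L^C\Big(\|Av\|^2+\sum_{i\notin I}|\Pi_iv_i|^2\Big).$$

Expanding $F$ and using (27), we obtain

$$F(\tilde x+v)-F(\tilde x)\ge\frac{\|v\|^2}{L^C\Lambda}-CL\Lambda\|v\|.$$

The right side is positive on a sphere of radius $L^{C'}\Lambda^2\le\sqrt N$. By convexity, all minimizers lie inside this sphere. This is (8) with $z_p=\xi_p^n/\tau_p$. Bernstein's inequality for $\|f_p^n\|^2$ then gives (9).

Finally, we prove uniqueness. Replace $N$ by $jN$, repeat each signal law $j$ times, and let $j\to\infty$. The system (7) is unchanged, and (8) was proved for an arbitrary solution. So the law of $(\mathsf x_p,\hat{\mathsf x}_p)$ is the limit in probability of the empirical law of $(x^0_p,\hat x_p)$, and it is the same for all solutions. Given $\mathsf x_p$, the Gaussian tail of $|\hat{\mathsf x}_p|$ determines $\tau_p$. The mass at zero then determines $\theta_p$, and hence $m_p$. ∎

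## Appendix B: Proof of Theorem 1

We use the vectors (17) at a single time, with $\iota_e=1$, and put $\hat g_e=g_e/\sqrt{\gamma_e}$. Angles refer to the inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. Let $\kappa_*>0$ be the unique minimizer of $\mathcal M_{\rho_*}$.

### B.1 Balance Is Necessary

If the conclusion of (ii) fails, there is a sequence of parameters along which $\mathsf{mse}\to0$ and $\rho$ converges to a limit that is at least $\rho_*$. We show that the array is then balanced.

Put $\pi_e=\Delta_eX_e/U_q$. By (7c), $\sum_p\pi_e\le\nu_q$. Since $a_e\perp g_e$, the vector $b_e=g_e-\beta'_ea_e$ satisfies

$$\|b_e\|_*^2=\psi_qU_q,\qquad\langle g_e,b_e\rangle=\gamma_e=(1-\pi_e)\psi_qU_q.$$

Let $\kappa_e=\sqrt{(1-\pi_e)/(\psi_qU_q)}$ and $\phi_e=\hat g_e-\kappa_eb_e$. Then $\|\phi_e\|_*^2=\pi_e$.

Choose $\kappa_p>0$ so that the numbers $l_e=2\kappa_p\sqrt{R_e}/(\lambda\kappa_e)$ satisfy $\sum_ql_e^2=1$. With $\phi_p=\sum_ql_e\phi_e$, we have

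$$\sum_q\pi_e=\|\phi_p\|_*^2+\sum_q\|\phi_e-l_e\phi_p\|_*^2.\tag{29}$$

By (19), $P_p\phi_p=z'-\kappa_p\varsigma_p$, where $z'=\sum_ql_eP_p\hat g_e$ is standard Gaussian and independent of $x^0$. On the support of $x^0$, the convergence $\mathsf{mse}\to0$ forces $\varsigma_i-x_i^0/|x_i^0|\to0$ in $L^2$. Off the support, $|z_i'-\kappa_p\varsigma_i|\ge(|z'_i|-\kappa_p)_+$. Thus $\|\phi_p\|_*^2\ge(1-o(1))\mu_p\mathcal M_\rho(\kappa_p)$, and

$$\alpha\mu=\nu\ge\sum_e\pi_e\ge(1-o(1))\sum_p\mu_p\mathcal M_\rho(\kappa_p)\ge(1-o(1))\,\mu\,\alpha_{\rm DT}(\rho).$$

Hence $\rho\to\rho_*$, and every inequality is asymptotically tight. By strict convexity of $\mathcal M_{\rho_*}$ and by (29),

$$\kappa_p\to\kappa_*,\qquad\sum_q\pi_e\to\alpha\mu_p,\qquad\sum_p\pi_e\to\nu_q,\qquad\pi_e-\alpha\mu_pl_e^2\to0.$$

Put $B_q=4\alpha\kappa_*^2\psi_qU_q/\lambda^2$. These numbers are bounded, because $l_e\le1$. The last limit then reads $\pi_e(1-\pi_e)-R_eB_q\mu_p\to0$. Any subsequential limit solves (11). ∎

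### B.2 Balance Is Sufficient

Now let $(\pi_e,B_q)$ solve (11). Fix $0<\rho<\rho_*$, and let $\sigma_0=\lambda\to0$.

Sum $\Delta_e(1-\Delta_e)(X_e-Y_e)$ over all blocks, once by rows using (7c) and once by columns using (7b). With (14), this gives

$$\sum_q\psi_q(U_q-\sigma_0^2)=\sum_pm_pG_p\le\frac\lambda2\sum_p\mu_p\big(\mathbb E|\mathsf x|-\mathbb E|\hat{\mathsf x}_p|\big).$$

Consequently

$$\|r_q\|_*\to0,\qquad\sum_p\mu_p\big(\mathbb E|\hat{\mathsf x}_p|-\mathbb E|\mathsf x|\big)\le o(1).\tag{30}$$

*A dual certificate.* Put $l_e=\sqrt{\pi_e/(\alpha\mu_p)}$ and $z'=\sum_ql_eP_p\hat g_e$. Mark zero entries of $x^0$ independently, so that the marked entries have density $\rho_*-\rho$. Define $\varsigma'_i$ to be

- $x_i^0/|x_i^0|$ on the support of $x^0$;
- an independent random sign on the marked entries;
- the projection of $z_i'/\kappa_*$ onto the unit ball elsewhere.

Let $\phi=z'-\kappa_*\varsigma'$. Since $\mathcal M_{\rho_*}(\kappa_*)=\alpha$ and $\mathcal M'_{\rho_*}(\kappa_*)=0$, we have $\|\phi\|_*^2=\operatorname{Re}\langle z',\phi\rangle=\alpha\mu_p$. The vectors $b_e=\hat g_e-l_e\phi$ therefore satisfy

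$$\|b_e\|_*^2=\operatorname{Re}\langle\hat g_e,b_e\rangle=1-\pi_e,\qquad\sum_ql_eP_pb_e=\kappa_*\varsigma'.$$

*Two triangle inequalities.* Define $\varphi_e,\varphi_e'\in[0,\pi/2]$ by $\sin^2\varphi_e=\beta_e^2\gamma_e/E_p$ and $\sin^2\varphi'_e=\pi_e$. The angle between $b_e$ and $g_e$ is $\varphi'_e$. By (18), the angle between $g_e$ and $f_p$ is $\pi/2-\varphi_e$. The triangle inequality for angles and (11) give

$$\kappa_*\operatorname{Re}\langle\varsigma',f_p\rangle\ge\sum_q\sqrt{B_q/\alpha}\,\sqrt{R_eE_p}\,\sin(\varphi_e-\varphi'_e).\tag{31}$$

In row $q$, the vector $h_e+\beta_ec_e$ has norm $\sqrt{E_p}$ and makes the angle $\varphi_e$ with $h_e$. The vector $\nu_q^{-1}\sum_p\sqrt{\pi_e/\zeta_e}\,P_qh_e$ has norm one and makes the angle $\pi/2-\varphi_e'$ with $h_e$. Pair this unit vector with the first identity in (19). By (30),

$$\sum_p\sqrt{R_eE_p}\,\sin(\varphi_e'-\varphi_e)\le\|\sigma_0P_qw_q-r_q\|_*\to0.$$

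Summing (31) over $p$ now gives $\sum_p\operatorname{Re}\langle\varsigma',f_p\rangle\ge-o(1)$.

*Conclusion.* The marked entries contribute nothing to $\langle\varsigma',f_p\rangle$. Hence

$$\operatorname{Re}\langle\varsigma',f_p\rangle\le\mu_p\Big(\mathbb E|\hat{\mathsf x}_p|-\mathbb E|\mathsf x|-(\rho_*-\rho)\,\mathbb E(\tau_p|\mathsf z|-\theta_p)_+\Big).$$

Together with (30), this shows that $\mathbb E(\tau_p|\mathsf z|-\theta_p)_+\to0$ for each $p$, and that the sum in (30) tends to zero. Finally,

$$|\hat{\mathsf x}_p|\le|\mathsf x|-\min\{|\mathsf x|,(\theta_p-\tau_p|\mathsf z|)_+\}+(\tau_p|\mathsf z|-\theta_p)_+.$$

So the minimum also tends to zero in mean. Since $\rho>0$, it follows that $\tau_p|\mathsf z|-\theta_p\to0$ in probability. Therefore $\tau_p,\theta_p\to0$, and $E_p\to0$. ∎

## Appendix C: Mathematical Tools

The following two facts are standard.

**Lemma 5.** *If $V^HV=I+Z$ and $\|Z\|_F\le1/10$, then the Gram–Schmidt orthonormalization of $V$ is within $C\|Z\|_F$ of $V$ in operator norm.*

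*Proof.* Write the Cholesky factor of $I+tZ$ as $I+T$, with $T$ upper triangular and real on the diagonal. Then $T+T^H=tZ-T^HT$, so

$$\sqrt2\,\|T\|_F\le\|Z\|_F+\|T\|_F^2.$$

By continuity from $t=0$, we have $\|T\|_F\le\|Z\|_F$ at $t=1$. The orthonormalization is $V(I+T)^{-1}$. ∎

**Lemma 6.** *Under (3), if $L\le N$, then $\|A\|\le C$ with probability at least $1-e^{-\sqrt N}$. The same holds for each $W_e$.*

*Proof.* A Gaussian matrix $G$ with entries of variance $1/N$ has the polar decomposition $W|G|$, where $W$ is Haar and independent of $|G|$. By invariance, $\mathbb E|G|$ is a multiple of the identity. The multiple is at least $c$, by Hölder's inequality applied to the second and fourth moments of the singular values. Hence $A=\mathbb E[\tilde A\mid A]$ for a matrix $\tilde A$ with independent Gaussian entries, of variance at most $CR_e/N$ in block $e$.

By [26], a matrix with independent centered Gaussian entries of variances $b_{ij}^2$ and with at most $m$ rows and columns has expected norm at most

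$$C\Big(\max_i\big(\textstyle\sum_jb_{ij}^2\big)^{1/2}+\max_j\big(\textstyle\sum_ib_{ij}^2\big)^{1/2}+\max_{i,j}|b_{ij}|\sqrt{\log m}\Big).$$

Thus $\mathbb E\|\tilde A\|\le C$. Jensen's inequality and Gaussian concentration give

$$\mathbb Ee^{\sqrt N\|A\|}\le\mathbb Ee^{\sqrt N\|\tilde A\|}\le e^{C\sqrt N}.$$

Markov's inequality completes the proof. The claim for $W_e$ is the case of a single full block. ∎
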